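\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\title{Global Convergence of Gradient Descent on the Deterministic Kalman Filter Criterion with Free Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deterministic Kalman Filter estimator of Clairon and Brunel fits a partially observed linear differential equation by adding a control to every equation and penalizing its energy with a weight $\lambda$. The criterion therefore depends on the units of variables that are never measured. We ask what happens when these units are left to the optimizer, as they are when all the entries of the system matrices are estimated.

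For a scalar output and at least one hidden state, every observable critical point is then an exact fit. We prove that, on noise-free data, the gradient flow converges to an exact fit for every linear system, stable or not, every input, every horizon and every $\lambda$. The flow can start anywhere in an explicit open set that does not depend on the data, and the only prior information is a bound on the order and on the coefficients of the transfer function. Convergence is exponential after a time of order $\lambda\log\lambda$ with one hidden state, and of order $\lambda$ with more. Both orders are attained. With noisy data the criterion has no minimizer and the matrices diverge. Nevertheless the transfer function is estimated consistently, and the stopped flow is root-$n$ consistent and asymptotically normal.
\end{abstract}

\section{Introduction}

Linear Ordinary Differential Equations (ODE) with unobserved components are a standard way of describing a measured response. Their parameters are usually estimated by Nonlinear Least Squares (NLS). The statistical theory of NLS concerns a global minimizer, whereas the computation is a local search, which can stop at a wrong local minimum even on noise-free data.

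Several estimators relax the differential equation, among them Generalized Smoothing \cite{Ramsay} and the optimal control estimators of \cite{BC,CB,Cl}. In the partially observed case, Clairon and Brunel \cite{CB} add a control $u$ to the ODE and minimize the misfit plus $\lambda\|u\|^2$ over $u$ and the initial condition. They compute this profiled cost $S$ with the Deterministic Kalman Filter, and they prove that its global minimizer is root-$n$ consistent in an identifiable parametrization. They stress that the equations of the hidden states are perturbed too.

Relaxation is often expected to help local search. The known mechanism is that the problem becomes simpler as the weight tends to $0$ \cite{LH,LY}, and variational annealing exploits it by changing the weight according to a schedule \cite{Ye}. Local minima can however survive even in that limit \cite{Symes}. For a related joint estimation problem, Aalto \cite{Aalto} obtains convexity under strong regularization on a restricted parameter set.

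In system identification, the classical unimodality results are asymptotic in the length of the record and concern particular model structures or inputs \cite{AS,So}. Recent ones treat the Kalman gain when the dynamics are known \cite{BO,SD}. The closest convergence theorem that we know is due to Hardt, Ma and Recht \cite{HMR}: projected stochastic gradient descent learns a stable system from random inputs if its characteristic polynomial satisfies a sector condition, which can be weakened by raising the order of the model. For the design of filters, Umenberger et al.\ \cite{Um} obtain global convergence by adding a regularizer and a reconditioning step that keep the realization nondegenerate. See also \cite{ZT} for the landscape of Linear-Quadratic Gaussian control.

We start from a side effect of the choice made in \cite{CB}. Rescaling a hidden state leaves the input--output behaviour unchanged, but it changes the price of the corresponding control. An identifiable parametrization fixes this scale in advance. The objective of this paper is to find what gradient descent does when the scale is free.

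Part of the answer is the degeneracy familiar from sparse coding, where latent variables shrink to avoid their penalty \cite{OF}: with noisy data there is no minimizer. Our main result is that the same effect makes the descent globally convergent. While the fit is imperfect, the flow changes the hidden units so that controls become cheaper, and this drift stops at the solution. The flow thus performs its own annealing. Theorem \ref{thm:main} needs no stability, no sector condition, no excess of order, no long record and no condition on the input. It holds for arbitrarily large $\lambda$, although it is false for NLS, which is the limit $\lambda=\infty$.

The proof uses a matrix that increases along the flow. Quantities of this type are conserved when the loss has a symmetry \cite{DHL,CK} and drift when the symmetry is broken \cite{Kunin}, and a positive ``imbalance'' is known to give convergence for linear networks \cite{Min}. Our main technical step shows that a positive imbalance on the hidden states gives observability that is uniform over an unbounded set of matrices.

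Section \ref{sec:model} introduces the model and a dual form of the criterion. Section \ref{sec:conv} proves global convergence, and Section \ref{sec:asym} treats noisy data. In Section \ref{sec:toy}, a toy model shows that our bounds on the time are sharp. Technical proofs are in the appendix.

\section{Model and methodology}\label{sec:model}

\subsection{Model and notations}

Let $d\ge2$, $m\ge0$, $T>0$, and let $w\in L^2([0,T],\R^m)$ be a known input. The model is
\begin{equation}\label{eq:ode}
\dot x=Ax+Bw,\qquad y=Cx,\qquad C=(1,0,\dots,0),
\end{equation}
with unknown initial condition and parameter $\theta=(A,B)\in\R^{d\times d}\times\R^{d\times m}$. Any nonzero scalar output takes this form in a suitable basis. We observe $Y_i=Y^*(t_i)+\epsilon_i$, $i=1,\dots,n$, where $Y^*$ is an output of \eqref{eq:ode} for some $\theta^*$. We do not assume that $\theta^*$ is minimal, so $d$ is only an upper bound on the true order. The subscript $h$ denotes the hidden coordinates $2,\dots,d$.

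We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$, and $H^k$, $H_0^k$ for the Sobolev spaces on $(0,T)$. The Euclidean norm of a vector, of a matrix, or of the coefficients of a polynomial is $|\cdot|$. Set
\[
\chi(s)=\det(sI-A),\qquad N(s)=C\adj(sI-A),\qquad q(s)=N(s)B,
\]
so that $q/\chi$ is the transfer function. Write $\chi=s^d+\sum_{k=1}^d\chi_ks^{d-k}$ and $q=\sum_{k=1}^dq_ks^{d-k}$. The parameter of interest is
\[
\beta(\theta)=(\chi_1,\dots,\chi_d,q_1,\dots,q_d)\in\R^{d(m+1)},\qquad \beta^*=\beta(\theta^*).
\]
It does not depend on the basis of the hidden states, whereas $N$ does. We have
\begin{equation}\label{eq:adj}
N(s)(sI-A)=\chi(s)C .
\end{equation}
The coefficients of $N$ are thus $C$, $CA+\chi_1C$, $CA^2+\chi_1CA+\chi_2C,\dots$. Hence $(A,C)$ is observable exactly when $z\mapsto Nz$ is a bijection from $\R^d$ onto the polynomials of degree less than $d$. We then call $\theta$ observable.

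\subsection{The profiled cost and the hidden controls}

For $\zeta\in L^2$, $\lambda>0$ and observable $\theta$, the criterion of \cite{CB} without prior on the initial condition is
\begin{equation}\label{eq:S}
S(\zeta;\theta,\lambda)=\min_{x\in H^1}\left\{\|\zeta-Cx\|^2+\lambda\|\dot x-Ax-Bw\|^2\right\}.
\end{equation}
We denote by $\bar x$ the minimizer and by $\bar u=\dot{\bar x}-A\bar x-Bw$ the optimal control. The NLS criterion $S_\infty\geq S$ is the minimum of $\|\zeta-Cx\|^2$ over the solutions of \eqref{eq:ode}.

We replace the Riccati representation of $S$ by a dual one. For a polynomial or a row of polynomials $P$, put $P[\phi]=P(-d/dt)^\top\phi$. For scalar $\phi\in H_0^d$, define
\[
\ell_\beta(\phi)=\langle\chi[\phi],\zeta\rangle-\langle q[\phi],w\rangle,\qquad
\cQ(\phi)=\|\chi[\phi]\|^2+\lambda^{-1}\|N[\phi]\|^2 .
\]
The functional $\ell_\beta$ is affine in $\beta$. It is the weak form of the input--output equation, as in the method of modulating functions \cite{Shin}.

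\begin{prop}\label{prop:dual}
For observable $\theta$,
\begin{equation}\label{eq:dual}
S=\max_{\phi\in H_0^d}\{2\ell_\beta(\phi)-\cQ(\phi)\}=\sup_{\phi\neq0}\frac{\ell_\beta(\phi)^2}{\cQ(\phi)} .
\end{equation}
The maximizer $\bar\phi$ satisfies $\lambda\bar u=N[\bar\phi]$ and $S=\ell_\beta(\bar\phi)=\cQ(\bar\phi)$. The function $S$ is smooth in $(\theta,\zeta)$, and its first derivatives are those of $2\ell_\beta(\phi)-\cQ(\phi)$ at fixed $\phi=\bar\phi$. Formula \eqref{eq:dual} with $\lambda^{-1}=0$ gives $S_\infty$, which depends on $\theta$ only through $\beta$.
\end{prop}

The proof is in Appendix \ref{app:dual}. Let $z^0$ be the vector for which $Nz^0$ is the constant polynomial $1$. The coefficient of $s^{d-1}$ gives $Cz^0=0$, since $d\geq2$. Therefore
\begin{equation}\label{eq:flat}
\bar\phi=\lambda\,(z_h^0)^\top\bar u_h .
\end{equation}
We define the \emph{hidden imbalance} as the $(d-1)\times(d-1)$ block
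\[
M(\theta)=\left(A^\top A-AA^\top-BB^\top\right)_{hh}.
\]

\begin{prop}\label{prop:noether}
Let $F(\theta)=S(\zeta;\theta,\lambda)+\Psi(\beta(\theta))$, with $\Psi$ of class $C^1$. Along every observable solution of $d\theta/d\tau=-\nabla F(\theta)$,
\begin{equation}\label{eq:M}
\frac{dM}{d\tau}=4\lambda\int_0^T\bar u_h\bar u_h^\top\,dt\ \succeq\ 0 .
\end{equation}
At every observable critical point of $F$, we have $S=0$.
\end{prop}

\begin{proof}
Let $G$ be symmetric, with zero first row and column. Along the curve $a\mapsto(e^{-aG}Ae^{aG},e^{-aG}B)$, the vector $\beta$ is constant and $N$ becomes $Ne^{aG}$. The tangent at $a=0$ is $W=(AG-GA,-GB)$, and Proposition \ref{prop:dual} gives $\nabla F\cdot W=-2\lambda\int\bar u^\top G\bar u$. On the other hand, the gradient of $\tr(G_{hh}M)$ is $2W$. Since $G$ is arbitrary, \eqref{eq:M} follows. A critical point is a constant solution, so $\bar u_h=0$ there. Then $\bar\phi=0$ by \eqref{eq:flat}, and $S=0$.
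\end{proof}

\subsection{The gradient flow}

As in \cite{CB}, we suppose that the parameter of interest lies in a known compact set $\cB$, which we take convex. It may be as large as desired. The realization $\theta$ is not constrained. From now on
\begin{equation}\label{eq:flow}
F(\theta)=S(\zeta;\theta,\lambda)+\dist(\beta(\theta),\cB)^2,\qquad
\frac{d\theta}{d\tau}=-\nabla F(\theta),\quad\theta(0)=\theta_0,
\end{equation}
where the gradient is the Euclidean one in the entries of $A$ and $B$. The penalty $\Psi=\dist(\cdot,\cB)^2$ is convex and has a Lipschitz gradient.

We will require $M(\theta_0)\succ0$. This does not restrict the initial guess $\beta$. Indeed, take $b_j=\gamma\sqrt{d-j}$ and
\begin{equation}\label{eq:init}
A_{j,j+1}=b_j,\qquad A_{k,1}=\frac{-\chi_k}{b_1\cdots b_{k-1}},\qquad B_{k,\cdot}=\frac{q_k}{b_1\cdots b_{k-1}},
\end{equation}
with all other entries zero. Then $N_k=b_1\cdots b_{k-1}s^{d-k}$, and \eqref{eq:init} realizes $\beta$. Moreover $M=\gamma^2I-A_{h1}A_{h1}^\top-B_hB_h^\top$ is positive definite as soon as $\gamma^2>\max(1,|\beta|)$.

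\section{Global convergence of the gradient flow}\label{sec:conv}

\subsection{Properties of the criterion}

Let $\cZ$ be the set of $\beta$ such that $\ell_\beta=0$ when $\zeta=Y^*$. It is an affine space, and it contains $\beta^*$ by identity \eqref{eq:green} of the appendix. By Proposition \ref{prop:dual}, an observable $\theta$ has $Y^*$ among its outputs if and only if $\beta(\theta)\in\cZ$. We use the following conditions.

\begin{description}
\item[C1:] $\cB$ is compact and convex, and $\beta^*$ belongs to its interior.
\item[C2:] $M(\theta_0)\succeq\mu I$ for some $\mu>0$.
\item[C3:] The experiment identifies $\beta^*$, that is, $\cZ=\{\beta^*\}$.
\end{description}

Condition C3 is not needed for convergence. We fix an arbitrary $\lambda_0>0$ and take $\lambda\ge\lambda_0$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the system, the input, $T$, $\cB$, $\theta_0$ and $\lambda_0$, but not on $\lambda$ or $\tau$. For $R>0$, put
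\[
\cK=\{\theta:\ M(\theta)\succeq\mu I,\ |\beta(\theta)|\le R\},\qquad \nu=|N|/\sqrt\lambda .
\]
The set $\cK$ is closed and unbounded. The number $\nu$ measures how cheap the controls effectively are. The next two lemmas are proved in Appendix \ref{app:obs}.

\begin{lem}[Uniform observability]\label{lem:obs}
Every $\theta\in\cK$ is observable. With $K$ depending only on $d,m,\mu,R$:
\begin{enumerate}
\item[(i)] $|z|\le K|Nz|$ for all $z\in\R^d$, and $|\theta|\le K(1+|N|)$;
\item[(ii)] $(z_h^0)^\top Mz_h^0$ is at most $1$ if $d=2$, and at most $K/\tr M$ if $d\ge3$;
\item[(iii)] $|N_{\theta'}|\le(1+|\theta'-\theta|/\sqrt\mu)^{d-1}|N_\theta|$ for every $\theta'$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:sob}
There is a bounded function $\kappa$, depending only on $d,T,R$, with $\kappa(\nu)\to0$ as $\nu\to\infty$, such that for $|\beta|\le R$ and $\phi\in H_0^d$,
\[
c\|\phi\|_{H^d}\le\cQ(\phi)^{1/2}\le K(1+\nu)\|\phi\|_{H^d},\qquad
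\|\phi\|_{H^{d-1}}\le\kappa(\nu)\,\cQ(\phi)^{1/2}.
\]
\end{lem}

Under C2, the flow \eqref{eq:flow} exists for all $\tau\geq0$, whatever $\zeta$ is. Indeed, $F$ decreases and $F(\theta_0)\le(S_\infty+\Psi)(\beta(\theta_0))$. So $|\beta|$ stays below some $R$, which can be chosen independently of $\lambda$ and uniformly for bounded $\|\zeta\|$. We fix this $R$. By \eqref{eq:M} the solution stays in $\cK$, where $\nabla F$ is locally Lipschitz. Finally, blow-up in finite time is excluded by the Cauchy--Schwarz bound
\begin{equation}\label{eq:energy}
|\theta(\tau')-\theta(\tau)|^2\le(\tau'-\tau)\{F(\theta(\tau))-F(\theta(\tau'))\},\qquad\tau\le\tau' .
\end{equation}

In the rest of this section $\zeta=Y^*$. We write $\delta$ for $\beta$ minus its projection on $\cZ\cap\cB$. The next proposition says that either the gradient is large or the hidden controls are active.

\begin{prop}\label{prop:dich}
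Assume C1. On $\cK$,
\begin{equation}\label{eq:lower}
|\delta|\le K(1+\nu)\sqrt F .
\end{equation}
Moreover, there are $\bar\nu,c_0>0$, independent of $\lambda$, such that the closed set $\cT=\{\theta\in\cK:\nu\le\bar\nu,\ S\ge c_0\}$ satisfies
\begin{equation}\label{eq:dich}
|\delta|\,|\nabla F|\ge cF\quad\text{on }\cK\setminus\cT,\qquad\qquad\|\bar\phi\|\ge c\quad\text{on }\cT .
\end{equation}
\end{prop}

\begin{proof}
The map $\beta\mapsto\ell_\beta$ is affine on a finite dimensional space and vanishes exactly on $\cZ$. So the norm of $\ell_\beta$ in the dual of $H_0^d$ is at least $c\dist(\beta,\cZ)$. By \eqref{eq:dual} and Lemma \ref{lem:sob},
\[
\dist(\beta,\cZ)\le K(1+\nu)\sqrt S .
\]
Let $\beta'$ be the projection of $\beta$ on $\cZ$, and $e=\dist(\beta',\cB)\le\dist(\beta,\cZ)+\sqrt\Psi$. If $\cB$ contains the ball of radius $\rho$ about $\beta^*$, then $(\rho\beta'+e\beta^*)/(\rho+e)$ lies in $\cZ\cap\cB$, within $Ke$ of $\beta'$. This proves \eqref{eq:lower}.

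We view $\delta$ as a pair of polynomials $(\delta\chi,\delta q)$ of degree less than $d$. Define
\begin{equation}\label{eq:V}
V=(LC,\Delta),\qquad\text{where } NL=-\delta\chi,\quad N\Delta=\delta q .
\end{equation}
Lemma \ref{lem:obs}(i) gives $|V|\le K|\delta|$. The row $N$ does not involve the first column of $A$, and $\det(sI-A-aLC)=\chi-aNL$. So at $\theta+aV$ the row $N$ is unchanged and $\beta$ becomes $\beta+a\delta$. As $\ell_{\beta-\delta}=0$, we have $\ell_{\beta+a\delta}=(1+a)\ell_\beta$. Proposition \ref{prop:dual} and Lemma \ref{lem:sob} give
\[
\nabla S\cdot V=2S-2\langle\chi[\bar\phi],\delta\chi[\bar\phi]\rangle\ge2S-K_1|\delta|\kappa(\nu)S
\]
for a constant $K_1$. By convexity, $\nabla\Psi\cdot\delta\ge\Psi$. Hence
\[
K|\delta|\,|\nabla F|\ge\nabla F\cdot V\ge F-K_1|\delta|\kappa(\nu)S .
\]
This gives the first inequality of \eqref{eq:dich}, unless $K_1|\delta|\kappa(\nu)S>F/2$. In that case $|\delta|\kappa(\nu)>1/(2K_1)$, because $F\geq S$. Both factors are bounded, so $|\delta|\ge c$ and $\kappa(\nu)\geq c$, whence $\nu\le\bar\nu$. Then $F\ge c$ by \eqref{eq:lower}, and $S\ge cF\ge c_0$. This defines $\bar\nu$ and $c_0$.

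On $\cT$ we have
\[
c_0\le\ell_\beta(\bar\phi)=\langle\delta\chi[\bar\phi],Y^*\rangle-\langle\delta q[\bar\phi],w\rangle\le K\|\bar\phi\|_{H^{d-1}}\le K\|\bar\phi\|^{1/d}\|\bar\phi\|_{H^d}^{1-1/d},
\]
by Sobolev interpolation. Since $\|\bar\phi\|_{H^d}^2\le KS\le KS_\infty(\beta)\le K$, we get $\|\bar\phi\|\ge c$.
\end{proof}

\subsection{Convergence}

Set $t_\lambda=\lambda\log(2+\lambda)$ if $d=2$, and $t_\lambda=\lambda$ if $d\ge3$.

\begin{thm}\label{thm:main}
Assume C1 and C2, and let $\zeta=Y^*$. For every $\lambda\ge\lambda_0$, the flow \eqref{eq:flow} satisfies $\sup_\tau|\theta(\tau)|\le K\sqrt\lambda$. It converges to an observable $\theta_\infty$ that has $Y^*$ among its outputs, and
\[
|\theta(\tau)-\theta_\infty|\le Ke^{-c(\tau-Kt_\lambda)}\qquad\text{for }\tau\ge Kt_\lambda .
\]
If C3 holds, then $\beta(\theta_\infty)=\beta^*$: the flow recovers the eigenvalues and the transfer function of the true system.
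\end{thm}

\begin{proof}
Zeros of $F$ are equilibria, so we may assume that $F>0$ at all times.

\emph{Step 1: $\nu$ is bounded.} On $\cT$ we have $\nu\le\bar\nu$. Let $\theta(\tau_2)\notin\cT$, and let $\tau_1$ be the last earlier time at which the flow is in $\cT$, or $0$ if there is none. In both cases $\nu(\tau_1)\le K$. On $(\tau_1,\tau_2]$, \eqref{eq:dich}, the boundedness of $\delta$, and \eqref{eq:lower} give
\begin{equation}\label{eq:two}
|\nabla F|\ge cF,\qquad|\nabla F|\ge\frac{c\sqrt F}{1+\nu}.
\end{equation}
We parametrize this arc by its length $r$ from $\theta(\tau_1)$, so that $dF/dr=-|\nabla F|$. Lemma \ref{lem:obs}(iii) gives $1+\nu\le K(1+r)^{d-1}$. Thus \eqref{eq:two} implies
\[
F\le Ke^{-cr},\qquad-\frac{d\sqrt F}{dr}\ge c(1+r)^{1-d}.
\]
If the arc is longer than $r+1$, integrating the second inequality over $[r,r+1]$ yields $Ke^{-cr/2}\ge c(2+r)^{1-d}$. This forces $r\le K$. So the arc has length at most $K$, and $\nu(\tau_2)\le K$.

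Hence $\nu\le K$ at all times. Lemma \ref{lem:obs}(i) gives $|\theta|\le K\sqrt\lambda$, and \eqref{eq:two} gives $|\nabla F|^2\ge cF$ whenever the flow is outside $\cT$.

\emph{Step 2: the total time spent in $\cT$ is at most $Kt_\lambda$.} By \eqref{eq:M}, the Cauchy--Schwarz inequality and \eqref{eq:flat},
\[
\frac{d}{d\tau}\log\det M=4\lambda\int_0^T\bar u_h^\top M^{-1}\bar u_h\,dt\ \ge\ \frac{4\|\bar\phi\|^2}{\lambda\,(z_h^0)^\top Mz_h^0}\ \geq\ 0 .
\]
We now use \eqref{eq:dich} and Lemma \ref{lem:obs}(ii). If $d=2$, then $\log M$ increases at rate at least $c/\lambda$ on $\cT$, while $\mu\le M\le|\theta|^2\le K\lambda$. The time spent in $\cT$ is at most $K\lambda\log(2+\lambda)$.

If $d\ge3$, put $D=(\det M)^{1/(d-1)}$, so that $\mu\le D\le\tr M$. On $\cT$ we have $d\log D/d\tau\ge cD/\lambda$. The nonincreasing function $1/D\in(0,1/\mu]$ thus decreases at rate at least $c/\lambda$ on $\cT$. The time spent in $\cT$ is at most $K\lambda$.

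\emph{Step 3: conclusion.} Steps 1 and 2 give $F(\theta(\tau))\le Ke^{-c(\tau-Kt_\lambda)}$. Summing the bound \eqref{eq:energy} over consecutive intervals of length $1$ proves convergence at the stated rate. The limit lies in $\cK$ and satisfies $F(\theta_\infty)=0$.
\end{proof}

\begin{cor}\label{cor:gd}
Assume C1 and C2, and fix $\lambda$. For every sufficiently small step $\alpha>0$, the iterates $\theta_{k+1}=\theta_k-\alpha\nabla F(\theta_k)$ converge geometrically to a zero of $F$.
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:dich} with $\mu/2$ and $R+1$. On a small ball about $\theta_\infty$ we have $S<c_0$, hence $|\nabla F|^2\ge cF$. For small $\alpha$, a step from this ball decreases $F$ by at least $\frac\alpha2|\nabla F|^2$. So it multiplies $F$ by at most $1-c\alpha$, and its length is at most $K\{\sqrt{F(\theta_k)}-\sqrt{F(\theta_{k+1})}\}$. Iterates that enter a smaller ball, independent of $\alpha$, therefore stay in the first ball and converge geometrically. They do enter it for small $\alpha$, by Theorem \ref{thm:main} and the convergence of Euler's scheme on bounded intervals.
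\end{proof}

\section{Asymptotics with noisy data}\label{sec:asym}

In this section $\lambda$ is fixed, and constants may depend on it. Let $\widehat Y$ be a nonparametric estimate of $Y^*$. Let $\widehat\theta(\tau)$ solve \eqref{eq:flow} with $\zeta=\widehat Y$, and put $\widehat\beta(\tau)=\beta(\widehat\theta(\tau))$.

Outputs of \eqref{eq:ode} are continuous, and they are smooth if $w$ is smooth. So a nonconstant step function is never an output, and for smooth $w$ neither is a spline that is not a single polynomial. In such cases an estimator cannot be defined by minimizing $S$.

\begin{prop}\label{prop:div}
Assume C2, and that $\widehat Y$ is not an output of \eqref{eq:ode} for any $\theta$. On the observable parameters, $S$ is positive, has infimum $0$, and has no critical point. Along the flow, $|\widehat\theta(\tau)|\to\infty$ and $S\to0$.
\end{prop}

\begin{proof}
The minimum in \eqref{eq:S} is attained, so $S>0$. By Proposition \ref{prop:noether}, neither $S$ nor $F$ has a critical point. A cluster point of the flow would be a critical point of $F$ in $\cK$. Hence $|\widehat\theta(\tau)|\to\infty$, and $\nu\to\infty$ by Lemma \ref{lem:obs}(i).

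Given $\eta>0$, write $\widehat Y$ as a function of $H^1$ plus a remainder of norm at most $\eta$. One integration by parts gives $|\ell_\beta(\phi)|\le\eta\|\chi[\phi]\|+K_\eta\|\phi\|_{H^{d-1}}$. Thus $\sqrt S\le\eta+K_\eta\kappa(\nu)$, and $S\to0$.
\end{proof}

This does not conflict with \cite{CB}, where compactness and identifiability are imposed on $\theta$ itself. Moreover, for a smooth proxy the divergence only affects the realization.

\begin{thm}\label{thm:cons}
Assume C1--C3, $w\in H^{2d-1}$, and $\|\widehat Y-Y^*\|_{H^{2d}}\to0$ in probability. Then for every sequence $\tau_n\to\infty$,
\[
\sup_{\tau\ge\tau_n}|\widehat\beta(\tau)-\beta^*|\overset{P}{\longrightarrow}0 .
\]
\end{thm}

To obtain the parametric rate we stop the flow. We then need no smoothness of $w$, but only plug-in properties of the error $e_n=\widehat Y-Y^*$.

\begin{description}
\item[C4:] $\|e_n\|^2=O_P(\rho_n)$ for a sequence $\rho_n$ with $\sqrt n\rho_n\to0$.
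\item[C5:] $\sup_{\|g\|_{H^1}\le1}|\langle g,e_n\rangle|=O_P(n^{-1/2})$, and $\sqrt n\langle g,e_n\rangle$ converges in law to $\mathcal N(0,\sigma^2T\|g\|^2)$ for every $g\in H^1$.
\end{description}

Appendix \ref{app:asym} checks these conditions, with $\rho_n=n^{-2/3}$, for a piecewise constant regression spline on a regular design with i.i.d.\ centered errors of variance $\sigma^2$.

Let $\ell^k=\partial\ell_\beta/\partial\beta_k$, computed with $\zeta=Y^*$. Under C3 these functionals are linearly independent. Let $\phi_k\in H_0^d$ represent $\ell^k$ for the inner product $\cQ(\cdot,\cdot)$ associated with $\cQ$, and put
\[
g_k=\chi[\phi_k],\qquad\Lambda_{kl}=\cQ(\phi_k,\phi_l),\qquad\Gamma_{kl}=\langle g_k,g_l\rangle .
\]
These are functions of $\theta$, and $\Lambda$ and $\Gamma$ are positive definite.

\begin{thm}\label{thm:clt}
Assume C1--C5, $\tau_n/\log n\to\infty$ and $\tau_n\rho_n\to0$. Then $\widehat\theta(\tau_n)$ converges in probability to the limit $\theta_\infty$ of Theorem \ref{thm:main}, and
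\[
\sqrt n\,\{\widehat\beta(\tau_n)-\beta^*\}\ \rightsquigarrow\ \mathcal N\left(0,\ \sigma^2T\,\Lambda^{-1}\Gamma\Lambda^{-1}\right),
\]
with $\Lambda$ and $\Gamma$ evaluated at $\theta_\infty$.
\end{thm}

Both theorems are proved in Appendix \ref{app:asym}. They concern the result of a local search from a fixed starting point, and they use no preliminary estimate of $\beta^*$. For the spline above, any stopping time with $\log n\ll\tau_n\ll n^{2/3}$ is valid.

\section{Toy example: escape from a local minimum}\label{sec:toy}

We return to $\zeta=Y^*$. We call a bounded open set $U$ of values of $\beta$ a \emph{trap} if
\[
0<\min_{\overline U}S_\infty<\min_{\partial U}S_\infty .
\]
No continuous descent of the NLS criterion can leave $U$ from a minimizer on $\overline U$. That least squares criteria can have false minima is classical, see \cite{So}. We give an example in our setting.

\begin{prop}\label{prop:trap}
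For every $d\ge2$, there is an experiment with $m=1$ that satisfies C3 and has a trap.
\end{prop}

\begin{proof}
Consider the coprime real polynomials
\[
f(s)=\prod_{k=0}^{d-1}\{s-i(d-1-2k)\},\qquad g(s)=\prod_{k=0}^{d-2}\{s-i(d-2-2k)\}.
\]
Together, their roots are the points $ik$ with $|k|\le d-1$. Let $\beta_a$ correspond to $(\chi,q)=(f+ag,ag)$, and take $\beta^*=\beta_1$. We have $f(i\omega)/g(i\omega)=i\Omega(\omega)$ with $\Omega$ real, so $f+ag$ has no imaginary root when $a\ne0$. As $\Omega$ goes from $0$ to $\infty$ on $[d-1,\infty)$, there are $\omega_1,\omega_2>d-1$ with $\Omega(\omega_1)=4$ and $\Omega(\omega_2)=1/4$. Take
\[
w(t)=\sum_{k=0}^{d-1}\cos kt+\eta\,(\cos\omega_1t+\cos\omega_2t),\qquad\eta>0,
\]
and let $Y^*$ be the trigonometric response of $\beta^*$ to $w$. If $\beta\in\cZ$, the polynomial $\chi g-q(f+g)$ has degree at most $2d-1$ and $2d+3$ roots. So it is zero, and $\beta=\beta^*$ by coprimeness. This is C3.

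Let $\beta$ vary in a compact set on which $\chi$ has no imaginary root, and let $e$ be $Y^*$ minus the trigonometric response of $\beta$. Then $\ell_\beta(\phi)=\langle\chi[\phi],e\rangle$, so $S_\infty=\|e\|^2-\min_\phi\|e-\chi[\phi]\|^2$. Now $e=\chi[\psi]$ for a trigonometric sum $\psi$ with bounded coefficients. Cutting $\psi$ off near $0$ and $T$ shows that the minimum is bounded as $T\to\infty$. Therefore $S_\infty/T\to J_0+\eta^2J_1$ uniformly, where, with $E=q/\chi-g/(f+g)$,
\[
J_0=|E(0)|^2+\frac12\sum_{k=1}^{d-1}|E(ik)|^2,\qquad J_1=\frac12\sum_{j=1}^2|E(i\omega_j)|^2 .
\]
We have $J_0=0$ exactly when $g$ divides $q$ and $f$ divides $\chi-q$, that is, on the line $\{\beta_a\}$. On this line,
\[
J_1(\beta_a)=\frac8{17}\,j(a),\qquad j(a)=(a-1)^2\left(\frac1{a^2+16}+\frac1{16a^2+1}\right),
\]
and $j(-1)=8/17<153/260=j(-2)=j(-1/2)$.

Let $U$ be an open cylinder with axis $\{\beta_a:-2<a<-1/2\}$. We take it so thin that $\chi$ has no imaginary root on $\overline U$, and that $J_1>J_1(\beta_{-1})$ on both closed ends. On the lateral boundary, $J_0$ has a positive minimum. So for small $\eta$, the function $J_0+\eta^2J_1$ is positive on $\overline U$ and is larger on $\partial U$ than at $\beta_{-1}$. Hence $U$ is a trap for large $T$.
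\end{proof}

Inserting the maximizer for $\lambda=\infty$ in \eqref{eq:dual} gives, for $\beta\in\overline U$,
\begin{equation}\label{eq:gap}
S_\infty(\beta)-K|N|^2/\lambda\le S\le S_\infty(\beta).
\end{equation}
In a fixed canonical form, such as \eqref{eq:init} with $\gamma$ fixed, $N$ is bounded on $\overline U$. So $S$ also has a false local minimum in $U$ when $\lambda$ is large. With free hidden states, the flow leaves the trap at a time whose order we can determine.

\begin{thm}\label{thm:sharp}
Assume C1 and C2. Let $U\subset\cB$ be a trap, and let $\beta(\theta_0)$ minimize $S_\infty$ on $\overline U$. For large $\lambda$, the first time $\tau_U$ at which $\beta(\theta(\tau))$ reaches $\partial U$ satisfies
\[
c\,t_\lambda\le\tau_U\le Kt_\lambda .
\]
\end{thm}

\begin{proof}
The set $\overline U$ is at positive distance from $\cZ$, so Theorem \ref{thm:main} gives the upper bound. For $\tau\le\tau_U$, \eqref{eq:gap} gives
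\[
0\le F(\theta_0)-F(\theta(\tau))\le K|N(\tau)|^2/\lambda-\{S_\infty(\beta(\theta(\tau)))-S_\infty(\beta(\theta_0))\},
\]
where $N(\tau)$ stands for $N_{\theta(\tau)}$. The term in braces is nonnegative, and it is at least $c$ at $\tau_U$. So $|N(\tau_U)|^2\ge c\lambda$.

Let $\tau^k$ be the first time at which $|N|=2^k|N(0)|$. These times precede $\tau_U$ for $k\le c\log\lambda$. In that range, \eqref{eq:energy} gives
\[
|\theta(\tau^k)-\theta(\tau^{k-1})|^2\le K4^k(\tau^k-\tau^{k-1})/\lambda .
\]
For $k=1$ the left side is at least $c$ by Lemma \ref{lem:obs}(iii), so $\tau_U\ge c\lambda$. If $d=2$, then $N=(s-A_{22},A_{12})$ is $1$-Lipschitz in $\theta$, and the left side is at least $c4^k$ for every $k$. Each doubling then takes a time at least $c\lambda$, and $\tau_U\ge c\lambda\log\lambda$.
\end{proof}

\section{Discussion}

Perturbing the hidden equations was proposed in \cite{CB} as a protection against model error. When the hidden coordinates are free, it also removes the false critical points and makes gradient descent converge. The weight $\lambda$ does not decide whether a trap is left, but only when. In particular, the limits $\lambda\to\infty$ and $\tau\to\infty$ do not commute. The price is that, with noise, the estimator has to be defined by the descent and not by a minimum.

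These results describe the criterion and its local search, and they are not complexity bounds. On noise-free data, $\beta^*$ can also be found by solving the linear equations $\ell_\beta=0$. Our constants come partly from compactness, so unlike \cite{HMR} we obtain no polynomial dependence on $d$.

We have not determined what happens without the penalty $\Psi$, or from an observable start that violates C2. Since $\theta^*$ need not be minimal, Theorem \ref{thm:main} applies to each coordinate of a vector output separately. A joint fit of several outputs remains open, as does the case of nonlinear families that are closed under rescaling of the hidden states.

\appendix

\section{Derivation of the dual form}\label{app:dual}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $\phi\in H_0^d$ and $p=N[\phi]$. By \eqref{eq:adj},
\begin{equation}\label{eq:costate}
-\dot p-A^\top p=C^\top v,\qquad p(0)=p(T)=0,
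\end{equation}
with $v=\chi[\phi]$. For $x\in H^1$ and $u=\dot x-Ax-Bw$, integration by parts gives $\langle v,Cx\rangle=\langle p,u+Bw\rangle$, that is,
\begin{equation}\label{eq:green}
\ell_\beta(\phi)=\langle\chi[\phi],\zeta-Cx\rangle+\langle N[\phi],u\rangle .
\end{equation}
This identity does not use observability. It implies
\[
2\ell_\beta(\phi)-\cQ(\phi)\le\|\zeta-Cx\|^2+\lambda\|u\|^2,
\]
with equality if and only if $\chi[\phi]=\zeta-Cx$ and $N[\phi]=\lambda u$.

If $\theta$ is observable, Duhamel's formula shows that $\|Cx\|+\|\dot x-Ax\|$ is an equivalent norm on $H^1$. So $\bar x$ exists and is unique. Its Euler--Lagrange equation is \eqref{eq:costate}, with $p=\lambda\bar u$ and $v=\zeta-C\bar x$. Let $\bar\phi\in H^d$ solve $\chi[\bar\phi]=v$ with zero Cauchy data at $0$. Then $N[\bar\phi]$ and $p$ solve the same initial value problem, so they are equal. In particular $N[\bar\phi](T)=0$. The coefficient matrix of $N$ is invertible, so the Cauchy data of $\bar\phi$ vanish at $T$ as well. Thus $\bar\phi\in H_0^d$, and equality is attained.

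By Gronwall's lemma, $\|\phi\|_{H^d}\le K\|\chi[\phi]\|$ on $H_0^d$, uniformly for bounded $\chi$. So $\cQ$ is coercive, and $\bar\phi$ is the Riesz representative of $\ell_\beta$. This gives the remaining identities and the smoothness.

Finally, the range of $\phi\mapsto\chi[\phi]$ is closed. Its orthogonal complement is the kernel of $\chi(d/dt)$, which by observability is the space of outputs of $\dot x=Ax$. Formula \eqref{eq:green} with $u=0$ then gives the statement on $S_\infty$.
\end{proof}

\section{Uniform observability and Sobolev bounds}\label{app:obs}

\begin{proof}[Proof of Lemma \ref{lem:obs}]
The statements are invariant under orthogonal changes of the hidden coordinates. By Householder reduction we may assume $A_{jk}=0$ for $k>j+1$, and $b_j:=A_{j,j+1}\ge0$. Let $A_{[j,k]}$ be the principal submatrix on the indices $j,\dots,k$. Empty products and determinants equal $1$.

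\emph{Step 1: the trailing blocks are close to normal.} For $1\le i<d$, write
\[
A=\begin{pmatrix}A_{[1,i]}&U\\E&W\end{pmatrix},
\]
where the only possibly nonzero entry of $U$ is $b_i$. The hypothesis gives
\[
M_i:=U^\top U-EE^\top+W^\top W-WW^\top\succeq\mu I .
\]
Its trace is $b_i^2-|E|^2$. Hence
\begin{equation}\label{eq:cut}
b_i\ge\sqrt\mu,\qquad|E|\le b_i,\qquad|M_i|\le\tr M_i\le b_i^2,\qquad|W^\top W-WW^\top|\le3b_i^2 .
\end{equation}

Let $X$ be an upper triangular Schur form of $W$. The first $k$ diagonal entries of $XX^*-X^*X$ sum to $\sum_{l\le k<l'}|X_{ll'}|^2$. So the strictly upper triangular part of $X$ has norm at most $Kb_i$; this is Henrici's bound \cite{Hen}. A finite Neumann series gives $|(sI-W)^{-1}|\le K/b_i$ whenever $s$ is at distance at least $b_i$ from the spectrum of $W$.

One of the $d$ intervals $(2kb_i,(2k+2)b_i)$, $0\le k<d$, contains the modulus of no eigenvalue of $W$. Its midpoint $r_i\in[b_i,2db_i]$ satisfies
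\begin{equation}\label{eq:res}
|(sI-W)^{-1}|\le K/b_i\qquad\text{for }|s|=r_i .
\end{equation}

\emph{Step 2: a family of bounded polynomials.} Put
\[
P_j(s)=\frac{\det(sI-A_{[1,j]})}{b_1\cdots b_j}\quad(0\le j<d),\qquad P=(P_0,\dots,P_{d-1})^\top .
\]
For a matrix of the shape of $A$,
\begin{equation}\label{eq:cof}
\adj(sI-A)_{j+1,d}=\det(sI-A_{[1,j]})\,b_{j+1}\cdots b_{d-1}.
\end{equation}
With $(\mathbf e_j)$ the canonical basis, this means
\begin{equation}\label{eq:eig}
(sI-A)P=\mathbf e_d\,\chi/(b_1\cdots b_{d-1}).
\end{equation}

We show by induction on $j\geq1$ that $|P_j(s)|\le K$ for $|s|\le\min(b_1,\dots,b_j)$. Choose $i\le j$ at which this minimum is attained. We solve the last $d-i$ rows of \eqref{eq:eig} for $(P_i,\dots,P_{d-1})$, and apply \eqref{eq:cof} to $W$:
\[
P_j=\left\{(sI-W)^{-1}E\,(P_0,\dots,P_{i-1})^\top\right\}_{j+1-i}+\frac{\det(sI-A_{[i+1,j]})}{\det(sI-W)}\cdot\frac{\chi(s)}{b_1\cdots b_j}.
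\]
Take $|s|=r_i$. The polynomials $P_0=1,\dots,P_{i-1}$ are bounded on the disc of radius $b_i$ by induction. Their degrees are less than $d$, so they are also bounded on the disc of radius $2db_i$. By \eqref{eq:cut} and \eqref{eq:res}, the first term is bounded.

By Jacobi's identity for complementary minors, the ratio of determinants is a principal minor of order $d-j$ of $(sI-W)^{-1}$. Its modulus is therefore at most $Kb_i^{j-d}$. Also $|\chi(s)|\le Kb_i^d$, because $|\beta|\le R$ and $b_i\ge\sqrt\mu$. Since $b_1\cdots b_j\ge b_i^j$, the second term is bounded too. The maximum principle completes the induction.

All the $P_j$ are thus bounded on the disc of radius $\sqrt\mu$, and their coefficients are bounded.

\emph{Step 3: proof of (i) and (ii).} The first $d-1$ rows of \eqref{eq:eig} read $b_jP_j=sP_{j-1}-\sum_{l\le j}A_{jl}P_{l-1}$. By induction, $CP_j(A)=\mathbf e_{j+1}^\top$. Step 2 gives $|z|\le K\max_{k<d}|CA^kz|$. The coefficients of $Nz$ are obtained from the numbers $CA^kz$ by a unit triangular matrix with bounded entries. Hence $|z|\le K|Nz|$, and $\theta$ is observable. We apply this bound to the columns of $A$ and $B$. Since $NA=sN-\chi C$ and $NB=q$, we obtain $|\theta|\le K(1+|N|)$.

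By \eqref{eq:cof} with $j=0$, we have $z^0=\mathbf e_d/(b_1\cdots b_{d-1})$. By \eqref{eq:cut}, the last diagonal entry of $M$ is at most $b_{d-1}^2$. So
\[
(z_h^0)^\top Mz_h^0\le(b_1\cdots b_{d-2})^{-2}.
\]
This gives (ii), because $b_1^2\ge\tr M$ and $b_j^2\ge\mu$.

\emph{Step 4: proof of (iii).} Let $J(s)$ consist of the last $d-1$ columns of $sI-A$. Up to sign, the entries of $N(s)$ are the maximal minors of $J(s)$. By the Cauchy--Binet formula, $|N(s)|$ is the product of the singular values of $J(s)$. For complex $z$ with $Cz=0$,
\[
|(sI-A)z|^2=|(sI-A)^*z|^2+z^*(A^\top A-AA^\top)z\ge\mu|z|^2 .
\]
So these singular values are at least $\sqrt\mu$. Replacing $\theta$ by $\theta'$ increases each of them by at most $|\theta'-\theta|$, hence by a factor at most $1+|\theta'-\theta|/\sqrt\mu$. Parseval's identity on the unit circle gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sob}]
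The lower bound on $\cQ$ was noted in Appendix \ref{app:dual}, and the upper bound is immediate. We claim that for every $\eta>0$ there is $K_\eta$ such that
\[
\|\phi\|_{H^{d-1}}\le\eta\|\phi\|_{H^d}+K_\eta\|P[\phi]\|
\]
for all $\phi\in H_0^d$ and all rows $P$ of $d$ polynomials of degree less than $d$ with $|P|=1$.

Otherwise there are $\phi_k$ bounded in $H_0^d$ and such rows $P_k$ with $\|\phi_k\|_{H^{d-1}}=1$ and $P_k[\phi_k]\to0$. By Rellich's theorem, a subsequence gives $\phi\in H_0^d\setminus\{0\}$ and $P\ne0$ with $P[\phi]=0$. This contradicts uniqueness for the Cauchy problem.

We take $P=N/|N|$ and use $\|N[\phi]\|^2\le\lambda\cQ(\phi)$. The lemma follows with $\kappa(\nu)=\min\{K,\inf_\eta(K\eta+K_\eta/\nu)\}$.
\end{proof}

\section{Proofs of the asymptotic results}\label{app:asym}

The field $\nabla F$ is continuous in $\zeta\in L^2$ and locally Lipschitz in $\theta$. So for each fixed $\tau$, $\widehat\theta(\tau)$ converges in probability to the noise-free solution $\theta(\tau)$. We work on the event $\|e_n\|\le1$, where the flow stays in a fixed set $\cK$. Under C3, $\delta=\beta-\beta^*$. Below, $S$ and $\ell_\beta$ are computed with $\zeta=\widehat Y$.

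\begin{proof}[Proof of Theorem \ref{thm:cons}]
For complex $\alpha$ and $f\in H_0^1$, Duhamel's formula from the appropriate endpoint gives $\|f\|\le T\|\dot f+\alpha f\|$. For a scalar polynomial $P$ of degree at most $d$, we have $P'=\sum_\alpha P/(s-\alpha)$, where the sum runs over the roots. Hence $\|P'[\phi]\|\le dT\|P[\phi]\|$ on $H_0^d$, which is the one-dimensional case of an inequality of H\"ormander \cite{Hor}. By iteration, all the $\|P^{(k)}[\phi]\|$ are at most $K\|P[\phi]\|$.

Taylor's formula gives $|P|^2\le K(1+\omega^2)^d\sum_k|P^{(k)}(i\omega)|^2$. We extend $\phi$ by zero, and Plancherel's theorem gives $|P|\,\|\phi\|_{H^{-d}(\R)}\le K\|P[\phi]\|$. We apply this to $\chi$ and to the entries of $N$. Using a bounded extension operator from $H^d$ to $H^d(\R)$, we obtain
\begin{equation}\label{eq:hor}
(1+\nu)\,|\langle f,\phi\rangle|\le K\|f\|_{H^d}\,\cQ(\phi)^{1/2},\qquad f\in H^d .
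\end{equation}

Put $\eta=\|e_n\|_{H^{2d}}$ and $\mathcal E=(1+\nu)\sqrt S$. We have $\ell_\beta=\langle f,\cdot\rangle$ with
\[
f=\delta\chi(d/dt)Y^*-\delta q(d/dt)w+\chi(d/dt)e_n .
\]
By \eqref{eq:hor} and the argument for \eqref{eq:lower},
\[
c|\delta|-K\eta\le\mathcal E\le K(|\delta|+\eta).
\]

Fix a small $a>0$ and suppose $\eta\le a^2$. Where $\mathcal E\le a$ we have $|\delta|\le Ka$, so the penalty vanishes nearby. Where $\mathcal E=a$, \eqref{eq:hor} gives $|\ell_{\beta^*}(\bar\phi)|\le K\eta S/a$. With $V$ as in \eqref{eq:V},
\[
\nabla S\cdot V=2S-2\ell_{\beta^*}(\bar\phi)-2\langle\chi[\bar\phi],\delta\chi[\bar\phi]\rangle\ge(2-Ka)S\ge S .
\]
So $|\nabla S|\ge cS/a$ there. By Lemma \ref{lem:obs}(iii), $\log(1+\nu)$ grows at rate at most $K$ per unit length. Hence, where $\mathcal E=a$,
\[
\frac{d}{d\tau}\log\mathcal E\le(K-c/a)\,|\nabla S|<0
\]
for small $a$. The flow therefore cannot leave $\{\mathcal E\le a\}$.

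By Theorem \ref{thm:main}, the noise-free flow has $\mathcal E<a/2$ at some fixed time. With probability tending to $1$, the noisy flow has $\mathcal E\le a$ at that time, and $\eta\le a^2$. Then $|\delta|\le Ka$ at all later times. Since $a$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We have $\ell_\beta(\phi)=\sum_k\delta_k\ell^k(\phi)+\langle\chi[\phi],e_n\rangle$. Write $g=(g_k)$. Completing the square in \eqref{eq:dual} gives
\[
S=f+\mathcal R,\qquad f=\xi^\top\Lambda\xi,\qquad\xi(\theta)=\delta+\Lambda^{-1}\langle g,e_n\rangle,
\]
where $\mathcal R$ is a bounded quadratic form in $e_n$ that depends smoothly on $\theta$.

Take a small ball $\mathcal O$ about $\theta_\infty$ on which $\Psi=0$. On it $|\nabla\mathcal R|\le K\|e_n\|^2$. The Jacobian of $\beta$ is onto by the construction \eqref{eq:V}, and that of $\xi$ differs from it by $O(\|e_n\|)$. Also $\nabla f=2(\partial\xi/\partial\theta)^\top\Lambda\xi+O(|\xi|^2)$. So if $\mathcal O$ and $\|e_n\|$ are small, then $c\sqrt f\le|\nabla f|\le K\sqrt f$ on $\mathcal O$. Along the flow in $\mathcal O$,
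\[
\frac{df}{d\tau}\le-\frac12|\nabla f|^2+\frac12|\nabla\mathcal R|^2\le-cf+K\|e_n\|^4 .
\]
Let $f_0$ be the value of $f$ at a fixed time $\tau_0$. As long as the flow stays in $\mathcal O$ after $\tau_0$,
\[
\sqrt f\le\sqrt{f_0}\,e^{-c(\tau-\tau_0)}+K\|e_n\|^2,\qquad
|\widehat\theta(\tau)-\widehat\theta(\tau_0)|\le K\sqrt{f_0}+K\tau\|e_n\|^2 ,
\]
where the second bound comes from integrating the speed.

Now $\sqrt{f_0}\le K|\theta(\tau_0)-\theta_\infty|+o_P(1)$, and $\tau_n\|e_n\|^2=o_P(1)$. For large $\tau_0$, the flow thus stays in $\mathcal O$ on $[\tau_0,\tau_n]$ with probability tending to $1$. As $\tau_0$ can be arbitrarily large, $\widehat\theta(\tau_n)\to\theta_\infty$ in probability. Moreover $\xi(\widehat\theta(\tau_n))=o_P(n^{-1/2})$, by C4 and $\tau_n/\log n\to\infty$.

It remains to replace $\widehat\theta(\tau_n)$ by $\theta_\infty$ in $\Lambda^{-1}\langle g,e_n\rangle$. The equation $\cQ(\phi_k,\phi)=\ell^k(\phi)$ has the form
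\[
\langle g_k,\phi^{(d)}\rangle=\sum_{j<d}\langle h_j,\phi^{(j)}\rangle\qquad(\phi\in H_0^d),
\]
where the $h_j\in L^2$ depend continuously on $\theta$. So $g_k$ is a signed sum of primitives of order $d-j\geq1$ of the $h_j$, plus a polynomial of degree less than $d$. Since $g_k$ is continuous in $\theta$ with values in $L^2$, it is continuous with values in $H^1$. The first part of C5 then gives
\[
\widehat\beta(\tau_n)-\beta^*=-\Lambda(\theta_\infty)^{-1}\langle g(\theta_\infty),e_n\rangle+o_P(n^{-1/2}).
\]
The second part of C5 and the Cram\'er--Wold device conclude the proof.
\end{proof}

\paragraph{An estimate satisfying C4 and C5.} Let $t_i=iT/n$. Group the cells $(t_{i-1},t_i]$ into consecutive blocks with lengths of order $h=n^{-1/3}$. Let $\Pi$ be the orthogonal projection on the functions that are constant on each block, and let $\widehat Y$ be the block average of the $Y_i$.

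Since $Y^*\in H^1$, we have $\|\mathbb E\widehat Y-\Pi Y^*\|\le K/n$ and $\|Y^*-\Pi Y^*\|\le Kh$. So $\mathbb E\|e_n\|^2\le K\{h^2+(nh)^{-1}\}$, which gives C4 with $\rho_n=n^{-2/3}$.

By orthogonality, the bias of $\langle g,e_n\rangle$ is at most $Kh^2\|g\|_{H^1}$. Its centered part is $\frac Tn\sum_i(\Pi g)(t_i)\epsilon_i$, with variance $\sigma^2T\|\Pi g\|^2/n$. The values $(\Pi g)(t_i)$ are bounded, so Lindeberg's theorem gives the normal limit. Finally, the embedding of $H^1$ in $L^2$ is Hilbert--Schmidt. Summing the variances over an orthonormal basis of $H^1$ gives the uniform bound in C5.

\end{document}
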